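# Independence is Undecidable in Noisy Monadic Probabilistic Logic Programs with Negation over Labelled Linear Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In 2021 K. Rückschloß and F. Weitkämper lifted d-separation to open universe probabilistic logic programs. This gave a sufficient criterion for independence in all domains. We show that no effective sound extension of their criterion is complete, even in a class of programs where d-separation is decidable and exact inference is polynomial in the domain size. The domains are finite linear orders with one unary predicate. The programs may use negation, but they are non-recursive, their random predicates are at most unary, and every clause has at most two free variables and probability 1/2. Every world has positive probability. Nevertheless, it is undecidable whether two adjacent propositions are independent in all domains. Without the unary domain predicate the problem is Ackermann-hard. A second construction, which uses recursion and a larger vocabulary, gives undecidability for every choice of clause probabilities in (0,1).

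## 1. Introduction

We study how far an independence analysis for open universe probabilistic logic programs (PLPs) can go beyond the following criterion for Bayesian networks (BNs).

**Definition 1 (d-Separation).** *A set $\mathbf Z$ of nodes in a directed acyclic graph **d-separates** $\mathbf X$ and $\mathbf Y$ if every undirected path from $\mathbf X\setminus\mathbf Z$ to $\mathbf Y\setminus\mathbf Z$ contains a non-collider in $\mathbf Z$, or a collider that neither lies in $\mathbf Z$ nor has a descendant there.*

**Theorem 1 (T. Verma and J. Pearl [2]).** *In a BN, d-separation implies conditional independence.*

K. Rückschloß and F. Weitkämper [1, Problem 1] ask which independencies hold in every realization of a PLP. They show that a lifted form of d-separation is sufficient, and they raise the question of a converse [1, Remark 2]. C. Meek [3] proved the converse for almost all parameters of a discrete BN. For PLPs it is proved in [4] for positive programs with singly connected ground graphs, and larger fragments are proposed there as future work.

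Some limit is easy to see. Clauses of probability 1 can evaluate any first-order sentence on a random binary relation, so Trakhtenbrot's theorem makes independence undecidable in general. Reductions from finite model theory are familiar in lifted inference [5, 6]. However, this argument needs deterministic clauses and an undecidable logic. We need neither.

Our results concern *timeline programs*, which have linearly ordered domains, essentially unary random predicates and essentially two variables per clause. They also concern *fair programs*, which are non-recursive, give every clause probability 1/2, and have a probabilistic fact for every random predicate. Both classes allow negation and existential conditions. For independence in all finite domains we obtain:

| Programs | Domain predicates | Independence is |
|---|---|---|
| fair timeline programs | $<$ and one unary predicate | undecidable (Theorem 3 i) |
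| fair timeline programs | $<$ | Ackermann-hard (Theorem 3 ii) |
| fair programs of arity at most 2 | $<$ | undecidable (Theorem 3 iii) |
| recursive timeline programs with three clauses and any probabilities in $(0,1)$ | $<$, partial successor, unary predicates | undecidable (Theorem 4) |
| timeline programs whose two-variable clauses have probability 1 | as in the previous row | decidable (Proposition 1) |

All the lower bounds hold with nothing observed. The first and last rows show that, for timeline programs, noise is the cause of undecidability.

The closest undecidability result we know is due to C. T. Li [7]. It concerns the independencies implied by a pair of BN structures. We have a single program with Boolean variables.

Our constructions draw on two existing ideas. G. Van den Broeck, W. Meert and A. Darwiche [8] cancel unwanted worlds by negative weights, and nested products over the positions of a word are studied in weighted logics [9]. A fair program has neither negative nor zero weights. Our main step, Lemma 4, recovers an exact sign from strictly positive weights by means of the classical $q$-binomial theorem.

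## 2. Formulation of the Problem

We consider the simplest instance of [1, Problem 1].

**Problem 1.** *Given a program $\mathbf P$ and nullary random atoms $a$ and $b$, are $a$ and $b$ independent in every finite domain of $\mathbf P$?*

**Example 1.** A cellar has two pumps. Pump 0 is on duty on marked days and pump 1 on the others. A power surge may wreck the pump on duty:
$$(w_0:\tfrac12\leftarrow surge(X))\Leftarrow mark(X),\qquad (w_1:\tfrac12\leftarrow surge(X))\Leftarrow\neg mark(X).$$
After the last day an operator starts pump 0, denoted by $a$, or else pump 1. An intact pump may dry the cellar, denoted by $b$:
$$b:\tfrac12\leftarrow a,\neg w_0\qquad\qquad b:\tfrac12\leftarrow\neg a,\neg w_1.\tag{1}$$
In addition, every random atom holds spontaneously with probability $1/2$. Then
$$\mathbb P(b\mid a)-\mathbb P(b\mid\neg a)=\tfrac14\big(\mathbb P(\neg w_0)-\mathbb P(\neg w_1)\big).\tag{2}$$
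If $m$ of $n$ days are marked, this equals $\frac18\big((3/4)^m-(3/4)^{n-m}\big)$. So the edge $a\to b$ is always present, but $a$ and $b$ are independent when $n=2m$.

We will keep (1) and change the causes of $w_0$ and $w_1$, so that (2) vanishes unless the domain can carry a halting computation.

## 3. A Formalism for the Lower Bounds

### 3.1. Syntax

We use the language of [1], which separates *domain predicates*, given by a database, from *random predicates*. A *random clause* has the form
$$(R:\alpha\leftarrow R_1,\dots,R_m)\Leftarrow C.$$
Its *effect* $R$ is a random atom and its *causes* $R_i$ are random literals. Its *condition* $C$ is an existential domain formula, possibly with equality, whose free variables occur in the effect or the causes. We omit the condition *True*.

A *program* consists of finitely many random clauses and a finite set $\mathbf D$ of universal domain sentences. Probabilities in the input of an algorithm are rational.

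**Definition 2 (Timeline Program).** *A **timeline program** is a program with acyclic ground graphs such that:*

*i) There is a sort* time *without constants, which $\mathbf D$ declares to be linearly ordered by $<$. Its elements are called **positions**.*

*ii) The other domain predicates are unary predicates on time and possibly a binary predicate $next$. By $\mathbf D$, $next(x,y)$ can hold only if $y$ is the immediate successor of $x$.*

*iii) The only other sort, if any, is a sort* index*. By $\mathbf D$, each index is named by a constant.*

*iv) Every random predicate has at most one time argument, and every clause has at most two free time variables.*

Among the lower bounds, only Theorem 4 uses $next$ or indices.

**Definition 3 (Fair Program).** *A program is **fair** if the dependency graph of its random predicates is acyclic, all its clauses have probability $1/2$, and it contains the fact $r(X_1,\dots,X_k):\frac12\leftarrow$ for every random predicate $r$.*

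The program of Example 1 is a fair timeline program. We leave the obligatory facts of a fair program implicit. When we need several copies of a clause, we distinguish them by trivially true conjuncts in the condition.

### 3.2. Semantics

A *domain* $\Delta$ is a finite non-empty model of $\mathbf D$, and $n$ denotes its number of positions. Following [1, Definition 7], every clause instance whose condition holds in $\Delta$ receives an independent *switch*, which is on with the probability of the clause. A ground atom is true if it is the effect of such an instance whose switch is on and whose causes are true.

The *ground graph* has edges from the atoms in the causes of these instances to their effects. Hence
$$\mathbb P(\neg R\mid\text{non-descendants of }R)=\prod(1-\alpha),\tag{3}$$
where the product ranges over the instances with effect $R$ and true causes. In a fair program (3) lies in $(0,\frac12]$, so every world has positive probability.

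A *context variable* $\{A:C\}$, with $C$ existential, denotes the set of instances of the random atom $A$ that satisfy $C$. Independence and d-separation of finite sets of context variables are required to hold in every domain.

## 4. The Limits of Reasoning about Independence

### 4.1. What Remains Decidable

We first check that timeline programs are otherwise well behaved. Part ii) below adapts the dynamic programming of J. Tóth and O. Kuželka [10] for ordered domains.

**Proposition 1.** *For timeline programs the following hold.*

*i) d-Separation of context variables is decidable.*

*ii) For a fixed program, the probability of a conjunction of ground literals is computable in time polynomial in $n$.*

*iii) Conditional independence of context variables is decidable if every clause with two free time variables has probability 1.*

*Proof.* Instantiate all index variables. A domain is a finite word whose letters record the unary predicates and $next$. By Büchi's theorem [11], monadic second-order (MSO) formulas on finite words translate effectively into finite automata.

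i) The ground atoms form a fixed number of copies of the positions, together with a fixed number of further nodes. Edges and contexts are first-order definable. By [12], $\mathbf Z$ d-separates $\mathbf X$ and $\mathbf Y$ exactly if it separates them in the moral graph of the ancestral closure of $\mathbf X\cup\mathbf Y\cup\mathbf Z$. This is an MSO property, so we can decide whether all models of $\mathbf D$ have it.

ii) Treat each assignment to the nullary atoms separately. A world then gives each position $i$ a label $\ell_i$ from a fixed set.

Cut the word after position $i$. Call two positions on the same side equivalent if they satisfy the same conditions together with every position on the other side. Each condition is recognized by an automaton reading the word with two marked positions, so the number of classes is bounded by a constant. The classes are computable in polynomial time. Equivalent positions stay equivalent when the cut moves away from them.

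Let the vectors $u_i$ and $v_i$ count the positions left and right of the cut by class and label. Then $u_i$ is determined by $(u_{i-1},\ell_i)$, and $v_{i-1}$ is determined by $(v_i,\ell_i)$. By (3), the triple $(u_{i-1},\ell_i,v_i)$ determines the BN factors of the atoms at $i$. For each clause with a nullary effect, also record the number of instances with true causes that use only positions up to $i$. Its increment is determined by $(u_{i-1},\ell_i)$.

Worlds are now the paths through a weighted layered graph of polynomial size. We sum the paths consistent with the query by dynamic programming.

iii) Each non-trivial switch belongs to one position or to none, so the switches can be written into the word. Also write into it an assignment $\omega$ to all ground atoms. Nullary data are stored at the first position.

The world is the unique solution of first-order equations in the switches. Hence, for a set $\mathbf S$ of context variables, "the world agrees with $\omega$ on $\mathbf S$" is an MSO property. Averaging a deterministic automaton for it over the switches gives a $\mathbb Q$-weighted automaton that computes its probability $f_{\mathbf S}(\Delta,\omega)$. Independence means that
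$$f_{\mathbf X\cup\mathbf Y\cup\mathbf Z}\,f_{\mathbf Z}-f_{\mathbf X\cup\mathbf Z}\,f_{\mathbf Y\cup\mathbf Z}$$
vanishes on the regular set of annotated domains. Weighted automata over $\mathbb Q$ are effectively closed under pointwise products and differences, and it is decidable whether one computes the zero function [13]. □

**Remark 1.** We proved i) directly because the normal form lemma [1, Lemma 5], on which the decidability claim [1, Theorem 3] rests, fails as stated. Take $h(X):\frac12\leftarrow$ and $(h(X):\frac12\leftarrow h(Y))\Leftarrow Y<X$. Then $\{h(X):mark(X)\}$ and $\{h(X):\neg mark(X)\}$ are adjacent in a two-element domain. But all random atoms are unifiable, so a path in normal form has only one node, and no node satisfies both contexts.

### 4.2. Systems of Inequations

A product over positions is non-zero exactly if each factor is. We therefore describe computations by statements of the form "$t(x)\neq0$ for all $x$".

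Fix a non-empty finite set of additional unary predicates, called *coins*. A *colouring* of a domain interprets the coins as sets of positions.

**Definition 4 (Tests, Terms and Systems).** *A **test** $\varphi(x,y)$ is a Boolean combination of existential domain formulas in $x,y$ and of coin atoms $c(x),c(y)$. We write $\#\varphi$ for the function $x\mapsto|\{y:\varphi(x,y)\}|$.*

*A **term** is an integer linear combination of such functions. A **system** $\Sigma$ is a finite set of terms. A colouring **solves** $\Sigma$ if $t(x)\ne0$ for all $t\in\Sigma$ and all positions $x$.*

For a test $\psi(x)$, the indicator $[\psi]=\#(y=x\wedge\psi(x))$ is a term. In particular, integer constants are terms. A system can thus impose the following requirements:

- "$\psi(x)$ holds", by the term $[\psi]$.
- "If $\psi(x)$, then $t(x)\neq0$", by the term $2t+1-[\psi]$.
- "$\varphi(x,y)$ holds if $y$ is the immediate successor of $x$", by the term $1-\#\big(x<y\wedge\neg\exists_z\,(x<z<y)\wedge\neg\varphi\big)$.

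A domain over $\{<,mark\}$ falls into *blocks* if we cut it before each marked position.

**Lemma 1.** *From a two-counter machine $M$ one can compute a system $\Sigma_M$ over $\{<,mark\}$ such that:*

*i) If some domain has a colouring that solves $\Sigma_M$, then $M$ halts when started with empty counters.*

*ii) If $M$ halts, then there is a $k$ such that a solving colouring exists on every domain that has more than $k$ blocks, the first $k$ of which have at least $k$ positions each.*

*Proof.* A transition $\delta$ of $M$ has a source state, a target state and, for $i=1,2$, a guard "$=0$" or "$>0$" and an increment $d_i\in\{-1,0,1\}$. We may assume that $M$ empties its counters before entering its halting state and then loops there.

We use coins $T_\delta$ for the transitions, and coins $C_i,C_i'$ for $i=1,2$. A block $B$ will describe one step, in which counter $i$ changes from $|C_i\cap B|-1$ to $|C_i'\cap B|-1$.

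For $j=1,2$, the statement "there are at least $j$ marked $z$ with $x<z\le y$" is existential. So for $\sigma\in\{-1,0,1\}$ there is a test $B_\sigma(x,y)$ saying that $y$ lies exactly $\sigma$ blocks after $x$. Lying in the first block and lying in the last block are negated existential properties, and hence tests. For a coin $U$ put
$$N^\sigma_U=\#\big(B_\sigma\wedge U(y)\big),\qquad rk_U=\#\big(B_0\wedge y\le x\wedge U(y)\big).$$

On $U\cap B$ the term $rk_U$ takes exactly the values $1,\dots,|U\cap B|$. Suppose a term $t$ is constant and non-negative on $B$. Then "if $U(x)$, then $rk_U(x)-t(x)-1\ne0$" holds throughout $B$ exactly if $N_U^0\le t$ there. With this device we let $\Sigma_M$ require:

a) Each position carries exactly one $T_\delta$. Neighbours in one block carry the same transition. At a block boundary, the target of the left transition is the source of the right one. The source is the initial state in the first block and the halting state in the last.

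b) $N^0_{C_i}\neq0$ and $N^0_{C_i'}\ne0$.

c) $N^0_{C_i}\le1$ in the first block and wherever the guard for counter $i$ is "$=0$". Wherever that guard is "$>0$", we require $N^0_{C_i}\neq1$.

d) In a block carrying $\delta$, we have $N^0_{C_i'}\le N^0_{C_i}+d_i$ and $N^0_{C_i}\le N^0_{C_i'}-d_i$.

e) $N^0_{C_i'}\le N^1_{C_i}$ outside the last block, and $N^0_{C_i}\le N^{-1}_{C_i'}$ outside the first.

By b), all right-hand sides are non-negative, so the device applies. A colouring satisfies a)–e) exactly if its blocks describe a run from the initial configuration to the halting state. This proves i).

If $M$ halts in fewer than $k$ steps, its counters stay below $k$. The run therefore fits into the first $k$ blocks. The remaining blocks carry the final loop, which needs only one position. This proves ii). □

A *vector addition system* is a finite set $V\subseteq\mathbb Z^d$. A *run* of length $n$ is a sequence of $n+1$ vectors in $\mathbb N^d$ whose consecutive differences lie in $V$.

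**Lemma 2.** *From $V$ and $u,u'\in\mathbb N^d$ one can compute in elementary time a system over $\{<\}$ that is solvable on the $n$-element order exactly if there is a run of length $n$ from $u$ to $u'$.*

*Proof.* Take a coin for each vector of $V$ and require exactly one coin per position. Let $K\geq1$ bound the absolute values of all entries in the input.

Fix a coordinate $i$. Let $I(x)$ and $D(x)$ be the total increase and total decrease of that coordinate at the positions up to $x$. Let $I^*$ and $D^*$ be the totals over all positions. Consider the terms
$$u_i+I(x)-D(x),\qquad u_i-u_i'+I^*-D(x),\qquad u_i'-u_i+D^*-I(x).$$
The first is the current value of the coordinate. The other two are non-increasing and have opposite final values. They are both non-negative everywhere exactly if $u_i+I^*-D^*=u_i'$.

So the colouring describes a run to $u'$ exactly if, for every $i$, all three terms are non-negative everywhere. Each term is at least $-2K$ at the first position and drops by at most $K$ per step. It is therefore non-negative everywhere exactly if it avoids the values $-1,\dots,-2K$. A system can require this. □

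### 4.3. Signs from Positive Weights

We now regard coins as random predicates whose only clause is their fact. The colouring is then uniformly distributed. Throughout, $p=1/4$.

Call a test *basic* if it has the form $C\wedge\lambda$, where $C$ is an existential domain formula and $\lambda$ is a conjunction of coin literals in which both $x$ and $y$ occur. A *positive term* is a possibly empty sum of functions $\#\varphi$ with $\varphi$ basic.

If $\varphi$ is quantifier-free, then $\#\varphi$ is positive, as one sees by splitting over the truth values of all coin atoms.

An arbitrary term $t$ can be written effectively as $t^+-t^-$ with $t^+,t^-$ positive. Indeed, expand the indicator of each test as an integer polynomial in the indicators of its constituents. A conjunction of existential formulas is existential, and missing literals can be supplied by splitting.

**Definition 5 (Weight).** *A **weight** is a function of coloured domains of the form*
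$$W=p^{\,e+\sum_xt_0(x)}\prod_{l=1}^m\ \prod_{x:\,\psi_l(x)}\big(1-p^{1+t_l(x)}\big).$$
*Here $e\in\mathbb N$, the terms $t_0,\dots,t_m$ are positive, and each $\psi_l(x)$ is a Boolean combination of coin atoms.*

Weights are strictly positive, and products of weights are weights.

**Lemma 3.** *From a weight $W$ one can compute a fair timeline program with a nullary atom $w$ such that $\mathbb P(\neg w\mid\text{colouring})=W/2$.*

*Proof.* After splitting the products, we may assume that each $\psi_l$ is a conjunction of literals.

For $1\le l\le m$ take a new unary predicate $r_l$. For each summand $\#(C\wedge\lambda)$ of $t_l$, add two copies of
$$(r_l(X):\tfrac12\leftarrow\lambda(X,Y))\Leftarrow C(X,Y).$$
Given the colouring, the atoms $r_l(x)$ are independent. By (3), $r_l(x)$ is false with probability $p^{t_l(x)}/2$.

Give $w$ two copies of the corresponding clause for each summand of $t_0$, and $2e$ additional copies of its fact. Together with the obligatory fact, these contribute the factor $\frac12p^{e+\sum_xt_0(x)}$ to (3).

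Finally, add $w:\frac12\leftarrow\neg r_l(X),\psi_l(X)$ for each $l$. After averaging over $r_l(x)$, each $x$ with $\psi_l(x)$ contributes the factor
$$1-\tfrac12\cdot\tfrac12p^{t_l(x)}=1-p^{1+t_l(x)}.\qquad\square$$

We need two families of weights. Call a set of positions *definable* if a Boolean combination of coins defines it. A *size* is a sum of a natural number and cardinalities of definable sets. Sizes are positive terms that do not depend on $x$.

**(W1)** If $t,t'$ are sizes and $U$ is definable, then $p^{tt'}$ and $p^{\operatorname{inv}(U)}$ are weights, where
$$\operatorname{inv}(U)=|\{(x,y):x<y,\ x\in U,\ y\notin U\}|.$$
Indeed, each exponent is a constant plus a sum of numbers of pairs satisfying quantifier-free tests.

**(W2)** For integers $c,d\ge1$ put $\pi_{c,d}(m)=\prod_{i=0}^{m-1}(1-p^{c+di})$. If $t$ is a size and $U$ is definable, then the following is a weight:
$$\frac{\pi_{c,d}(t+|U|)}{\pi_{c,d}(t)}=\prod_{x\in U}\Big(1-p^{\,c+d\,(t+|\{y\in U:\,y<x\}|)}\Big).$$

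We also use two classical identities [14, Chapter 3] for the Gaussian coefficients $\binom Nk_q=\prod_{i=1}^k\frac{1-q^{N-k+i}}{1-q^i}$:
$$\prod_{i=0}^{N-1}(1-zq^i)=\sum_{k=0}^N(-1)^kq^{k(k-1)/2}\binom Nk_qz^k,\tag{4}$$
$$\sum_{J\subseteq\{1,\dots,n\},\ |J|=j}q^{\operatorname{inv}(J)}=\binom nj_q.\tag{5}$$

Equation (2) offers a single subtraction. The next lemma turns it into one sign for each element of a set. The idea is that the even and the odd part of (4) are each, up to a common factor, a sum of weights.

**Lemma 4.** *Let $S$ be definable and let $J$ be a new coin. One can compute weights $W_0,W_1$ such that, on every domain and for every colouring of the old coins,*
$$\sum_{J}(W_0-W_1)=\kappa_n\,(-1)^{|S|}.$$
*Here $J$ ranges over all sets of positions, and $\kappa_n>0$ depends only on $n$.*

*Proof.* Put $s=|S|$ and $N=2n+1$, and abbreviate
$$O=\pi_{1,2},\qquad E=\pi_{2,2},\qquad F=\pi_{4,4},\qquad G=\pi_{2,4}.$$

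*Step 1: an alternating sum with sign $(-1)^s$.* Take $q=p^2$ and $z=p^{1-2s}$ in (4). The factors on the left are $1-p^{2(i-s)+1}$. Those with $i\ge s$ multiply to $O(N-s)$. Those with $i<s$ multiply to $(-1)^sp^{-s^2}O(s)$, because $1+3+\dots+(2s-1)=s^2$. Multiplying by $p^{s^2}$ gives
$$\sum_{k=0}^N(-1)^k\binom Nk_{p^2}p^{(k-s)^2}=(-1)^s\,O(s)\,O(N-s).\tag{6}$$

*Step 2: separating even and odd $k$.* Write $k=2j+\varepsilon$ with $0\le j\le n$ and $\varepsilon\in\{0,1\}$. Then $N-k=2(n-j)+(1-\varepsilon)$. Taking alternate factors of $E$ shows that $E(2m+\varepsilon)=F(m)\,G(m+\varepsilon)$. Hence
$$\binom Nk_{p^2}=\frac{E(N)}{E(k)E(N-k)}=\binom nj_{p^4}\frac{G(n+1)}{G(j+\varepsilon)\,G(n-j+1-\varepsilon)}.\tag{7}$$

*Step 3: the weights.* With $j=|J|$ and $k=2j+\varepsilon$, define
$$W_\varepsilon=p^{4\operatorname{inv}(J)}\cdot\frac{G(n+\varepsilon)}{G(j+\varepsilon)}\cdot\frac{G(n+1-\varepsilon)}{G(n-j+1-\varepsilon)}\cdot\frac{O(n)}{O(s)}\cdot\frac{O(N)}{O(N-s)}\cdot p^{(k-s)^2+2Nn}.$$

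The first factor is a weight by (W1). Let a bar denote complement. The four quotients are weights by (W2), with $(U,t)$ equal to
$$(\bar J,\ |J|+\varepsilon),\qquad(J,\ |\bar J|+1-\varepsilon),\qquad(\bar S,\ |S|),\qquad(S,\ 1+n+|\bar S|).$$
For the last factor, observe that
$$(k-s)^2+2Nn=k^2+s^2+2k(n-s)+2(N-k)n.$$
The numbers $k$, $s$, $n-s$, $N-k$ and $n$ are sizes, so (W1) applies. Thus $W_\varepsilon$ is a weight, and its description does not depend on $n$.

*Step 4: summing over $J$.* For both values of $\varepsilon$ we have $G(n+\varepsilon)\,G(n+1-\varepsilon)=G(n)\,G(n+1)$. Put
$$\kappa_n=p^{2Nn}\,G(n)\,O(n)\,O(N)>0.$$
By (5) and (7),
$$\sum_{|J|=j}W_\varepsilon=\frac{\kappa_n}{O(s)\,O(N-s)}\binom Nk_{p^2}p^{(k-s)^2}.$$
Multiply by $(-1)^\varepsilon=(-1)^k$, sum over $j$ and $\varepsilon$, and apply (6). □

### 4.4. Independence in Fair Programs

**Theorem 2.** *From a system $\Sigma$ one can compute in elementary time a fair timeline program with the same domain predicates and with nullary atoms $a,b$ such that, for every domain $\Delta$:*

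*i) The ground graph contains the edge $a\to b$.*

*ii) The atoms $a$ and $b$ are dependent in $\Delta$ exactly if some colouring of $\Delta$ solves $\Sigma$.*

*Proof.* Let $t_1,\dots,t_L$ list each term of $\Sigma$ twice, with the same decomposition $t^+-t^-$ both times. Take new coins $A_1,\dots,A_L$ and put
$$V=\prod_{l=1}^L\Big(\prod_{x\notin A_l}p^{t_l^+(x)}\prod_{x\in A_l}p^{t_l^-(x)}\Big).$$
This is a weight, since a basic test stays basic when we conjoin $A_l(x)$ or $\neg A_l(x)$.

Let $S$ consist of the positions that lie in an odd number of the $A_l$. Then $S$ is definable and $(-1)^{|S|}=\prod_l(-1)^{|A_l|}$. Therefore
$$\sum_{A_1,\dots,A_L}(-1)^{|S|}\,V=\prod_{t\in\Sigma}\prod_x\big(p^{t^+(x)}-p^{t^-(x)}\big)^2.\tag{8}$$

Take $J,W_0,W_1$ for $S$ from Lemma 4. Apply Lemma 3 to $VW_0$ and to $VW_1$, with common coins and otherwise distinct predicates. This gives atoms $w_0$ and $w_1$. Add new atoms $a,b$ and the clauses (1). The resulting program is a fair timeline program and satisfies i).

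Since $a$ is independent of $(w_0,w_1)$, equation (2) holds. Let $c$ be the total number of coins. Lemma 3, Lemma 4 and (8) give
$$\mathbb P(b\mid a)-\mathbb P(b\mid\neg a)=\frac18\,\mathbb E\big[V(W_0-W_1)\big]=\frac{\kappa_n}{8\cdot2^{cn}}\sum_{\chi}\ \prod_{t\in\Sigma}\prod_x\big(p^{t^+(x)}-p^{t^-(x)}\big)^2,$$
where $\chi$ ranges over the colourings of the original coins. Every summand is non-negative. It is positive exactly if $\chi$ solves $\Sigma$, which proves ii).

The construction consists of a fixed number of steps, each at most exponential. □

**Theorem 3.** *For fair programs in which $a\to b$ is an edge of every ground graph, and whose only constraints say that $<$ is a linear order, Problem 1 is*

*i) $\Pi^0_1$-complete for timeline programs with domain vocabulary $\{<,mark\}$,*

*ii) Ackermann-hard for timeline programs with domain vocabulary $\{<\}$,*

*iii) $\Pi^0_1$-complete for programs with domain vocabulary $\{<\}$ and random predicates of arity at most two.*

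*Proof.* We can enumerate the domains and compute probabilities exactly in each, so Problem 1 lies in $\Pi_1^0$.

i) Halting of two-counter machines started with empty counters is $\Sigma^0_1$-complete [15]. Apply Theorem 2 to $\Sigma_M$. By Lemma 1, the atoms $a$ and $b$ are independent in all domains exactly if $M$ does not halt.

ii) Deciding whether a vector addition system has a run between two distinct vectors is Ackermann-hard [16, 17]. The class of Ackermann-time problems is closed under complement. Now apply Lemma 2 and Theorem 2.

iii) In the program from i), replace every variable by a pair of variables. Replace $<$ by the lexicographic order, equality by equality of pairs, and $mark((x_1,x_2))$ by $x_1=x_2$. These definitions are quantifier-free, so conditions remain existential and the program remains fair.

Its grounding on the $n$-element order is the grounding of the old program on a domain with $n-1$ blocks of length $n+1$, followed by one block of length 1. By Lemma 1, one of these domains has a solving colouring exactly if $M$ halts. □

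**Corollary 1.** *For the programs in Theorem 3 i) and iii), no recursively enumerable calculus derives exactly the valid independence statements. Moreover, no computable function of the program bounds the size of the smallest domain in which $a$ and $b$ are dependent, when there is one. For the programs in ii), no primitive recursive function does.*

*Proof.* A $\Pi^0_1$-complete set is not recursively enumerable. A bound would reduce Problem 1 to an exhaustive search, which takes time elementary in the bound and the program. □

**Remark 2.** Admitting countably infinite domains does not affect these lower bounds. The factor $p^{k^2}$ in Lemma 4 gives each $w_\varepsilon$ clauses that apply to all pairs of elements of $J$. On an infinite domain, $w_0$ and $w_1$ are therefore almost surely true, and so $a$ and $b$ are independent.

### 4.5. Independence for All Choices of Probabilities

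The cancellations above use particular probabilities. In view of [3], one might hope that undecidability disappears when every clause receives its own generic probability. For recursive timeline programs it does not, because the instances of a clause still share a parameter.

**Theorem 4.** *From a two-counter machine $M$ one can compute a recursive timeline program with one random predicate and three random clauses of unspecified probabilities $\alpha,\beta,\gamma$, together with two context variables that are not d-separated by $\emptyset$, such that the following holds for every $(\alpha,\beta,\gamma)\in(0,1)^3$. The two context variables are independent in all finite domains exactly if $M$ does not halt.*

*Proof.* Regard the coins of $\Sigma_M$ as unary domain predicates. Basic tests then become existential domain formulas. List the terms of $\Sigma_M$ as $t_1,\dots,t_L$. By repeating terms and padding with *False*, we may assume that
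$$t_l^\pm=\sum_{j=1}^L\#C^\pm_{l,j}$$
with existential formulas $C_{l,j}^\pm$.

Add the predicate $next$. Also add unary predicates $first$ and $last$, which $\mathbf D$ permits only at the least and the greatest position, respectively. The indices are $h_0$ and $h_l,d_l,e_l^+,e_l^-$ for $1\le l\le L$. The clauses are
$$g(I,X):\alpha\leftarrow$$
$$\big(g(I,X):\beta\leftarrow g(I',Y)\big)\Leftarrow C_\beta$$
$$\big(g(I,X):\gamma\leftarrow g(I_1,X),\,g(I_2,X),\,\neg g(I_3,X),\,\neg g(I_4,X)\big)\Leftarrow C_\gamma .$$

The condition $C_\beta$ is the disjunction of
$$I=h_0\wedge I'=h_L\wedge next(Y,X)$$
and of all formulas
$$I=e_l^\pm\wedge I'=d_j\wedge C^\pm_{l,j}(X,Y).$$
The condition $C_\gamma$ says that, for some $l\ge1$, the tuple $(I,I_1,I_2,I_3,I_4)$ equals
$$(h_l,\,h_{l-1},\,d_l,\,e_l^+,\,e_l^+)\qquad\text{or}\qquad(h_l,\,d_l,\,d_l,\,h_{l-1},\,e_l^-).$$

Write $h_l(x)$ for $g(h_l,x)$, and likewise for the other indices. The $d$-atoms are sources, the $e$-atoms have only $d$-atoms as parents, and edges between $h$-atoms join consecutive members of the sequence
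$$h_0(1),\dots,h_L(1),\ h_0(2),\dots,h_L(n).\tag{9}$$
So the ground graphs are acyclic, and we have a timeline program.

Take the context variables $\{g(h_0,X):first(X)\}$ and $\{g(h_L,X):last(X)\}$. In a domain where one of them is empty, they are independent. Otherwise they denote $a=h_0(1)$ and $b=h_L(n)$. If $next$ omits a pair of neighbours, then $a$ is a source that is not an ancestor of $b$, and they are again independent.

In the remaining domains, (9) is a directed path, so $a$ and $b$ are d-connected. Condition on the values $\mathbf d$ of all $d$-atoms. The $e$-atoms are then independent, and each has only one child. Hence (9) is a Markov chain.

Call $\mathbb P(v\mid u)-\mathbb P(v\mid\neg u)$ the *slope* from $u$ to $v$. Slopes multiply along a Boolean Markov chain. By (3), the slope from $h_L(x)$ to $h_0(x+1)$ is $(1-\alpha)\beta$. The slope from $h_{l-1}(x)$ to $h_l(x)$ is
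$$(1-\alpha)\,\gamma\,[d_l(x)]\,\Big(\mathbb P(\neg e_l^+(x)\mid\mathbf d)-\mathbb P(\neg e_l^-(x)\mid\mathbf d)\Big).$$

The product of the slopes vanishes unless all $d$-atoms are true. In that case
$$\mathbb P(\neg e_l^\pm(x)\mid\mathbf d)=(1-\alpha)(1-\beta)^{t_l^\pm(x)}.$$
As $a$ is independent of $\mathbf d$, averaging over $\mathbf d$ gives
$$\mathbb P(b\mid a)-\mathbb P(b\mid\neg a)=\big((1-\alpha)\beta\big)^{n-1}\prod_{x}\prod_{l=1}^L\alpha(1-\alpha)^2\gamma\,\Big((1-\beta)^{t_l^+(x)}-(1-\beta)^{t_l^-(x)}\Big).$$
For all $\alpha,\beta,\gamma\in(0,1)$, this is non-zero exactly if the colouring stored in the domain solves $\Sigma_M$. Lemma 1 completes the proof. □

## 5. Conclusion

We first saw that timeline programs have decidable d-separation and polynomial inference. We then encoded computations by inequations and used the $q$-binomial theorem to express these through clauses of probability $1/2$. As a result, every effective and sound extension of the criterion in [1] misses a valid independence in some non-recursive monadic program with negation over labelled linear orders. With recursion, it misses one that holds for all clause probabilities in $(0,1)$. On the other hand, independence is decidable for timeline programs whose two-variable clauses are deterministic.

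Three questions remain. We do not know whether the Ackermann-hard case of Theorem 3 ii) is decidable. Lemma 4 uses the order, so our results say nothing about fair programs without domain predicates. Finally, Theorem 3 uses particular probabilities and Theorem 4 uses recursion, and we do not know whether both can be avoided at once.
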